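\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Filtering beyond the Zakai equation: two sharp thresholds for Brownian motion observed through a fractional Gaussian sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lanconelli and Scorolli approximated the Zakai equation over one short time step by a Kolmogorov equation. That equation remains meaningful when the sensor $h$ is a distribution, so that Girsanov's theorem is unavailable. We use it to study filtering in this regime. For a smooth uniformly elliptic signal and any $h\in C^\alpha$ with $-1/2<\alpha<0$, the Zakai equation is well posed and the iterated approximation converges with order $\alpha+1/2$.

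Our main theorem concerns a Brownian signal in $\R^d$ and a known sensor sampled from the fractional Gaussian field of regularity $\alpha\in\,]-1,0[$. The law of the observation is singular to Wiener measure exactly when $\alpha\le-1/2$. Nevertheless, for $\alpha>\alpha_c:=-1/2-d/4$ the filter has a positive density, and the approximations converge after a scalar renormalization. With dyadic step $\delta$, the mean total variation error of the approximate filter is $\delta^{r+o(1)}$, where $r=\min\{(1+\alpha)/2,\alpha-\alpha_c\}$, and no method using the same samples has a better exponent. In the remaining case, $d=1$ and $\alpha\le-3/4$, the noisy observation determines the whole signal path.
\end{abstract}

Key words and phrases: nonlinear filtering, Zakai equation, Kolmogorov equation, distributional sensor, renormalization, exact recovery.

AMS 2020 classification: 60G35, 60H15, 60G30, 60K37.

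\allowdisplaybreaks

\section{Introduction and statement of the main results}

This paper asks how irregular the sensor $h$ can be in the Zakai equation
\begin{align}\label{zakai}
u(t,x)=u_0(x)+\int_0^t\mathcal L^\star u(s,x)\,ds+\int_0^th(x)u(s,x)\,dY_s,\quad t\in[0,T],\ x\in\R^d,
\end{align}
and what becomes of the filtering problem once this equation breaks down. We fix $0<T\le1$ and use the following notation.
\begin{itemize}
\item The \emph{signal} solves $dX_t=b(X_t)dt+\sigma(X_t)dB_t$ in $\R^d$, and $X_0$ has density $u_0$. Its generator is $\mathcal L$, with formal adjoint $\mathcal L^\star$.
\item The scalar \emph{observation} is
\begin{align}\label{obs}
Y_t=A_t+W_t,\qquad A_t=\int_0^th(X_s)\,ds,\qquad t\in[0,T].
\end{align}
The Brownian motions $B,W$ and the variable $X_0$ are independent, and $\W$ denotes the law of $W$.
\end{itemize}
The filter is the conditional law of $X_T$ given $Y$. It is obtained by normalizing $u(T,\cdot)$, because $u(T)$ is the density of $(X_T,Y)$ with respect to $dx\otimes\W$; see \cite{Zakai,BC}. This theory rests on Girsanov's theorem, hence on the finite energy condition $\int_0^Th(X_s)^2ds<\infty$ (cf.\ \cite{KZ}). The convergence rates for time discretizations in \cite{Picard,CO} and for chaos expansions in \cite{LMR} require, in addition, some smoothness of $h$.

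Our starting point is the small time approximation of Lanconelli and Scorolli \cite{LS}. For bounded Lipschitz $h$, they consider the Cauchy problem
\begin{align}\label{kolm}
\partial_tv=\mathcal L^\star_xv-h(x)\partial_yv,\qquad v(0,x,y)=f(x)e^{-y^2/2\delta},
\end{align}
with $f=u_0$. They prove that $e^{Y_\delta^2/2\delta}v(\delta,x,Y_\delta)$ approximates $u(\delta,x)$ with error $O(\delta)$, and they note that it is a conditional expectation of $u(\delta,x)$. The square of $h$ does not occur in \eqref{kolm}. The equation therefore makes sense whenever $A$ does, and this includes all distributions of regularity greater than $-1$. We iterate it and study the limit of vanishing step.

It is known that a random signal of infinite energy may leave the law of $Y$ absolutely continuous with respect to $\W$. Davis and Monroe \cite{DM} gave an early example, and Shamov \cite{Shamov} identified such \emph{randomized shifts} with subcritical Gaussian multiplicative chaos. If $A$ is replaced by a fractional Brownian motion of index $H$, equivalence holds exactly for $H>3/4$; see \cite{Cheridito,CCK}. Our first threshold, $\alpha=-1/2$, is the counterpart of that result with $H=1+\alpha/2$. Our main contribution concerns the singular side of this threshold, where those theories provide no density for the filter.

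\begin{assumption}\label{ass1}
The coefficients $b,\sigma$ are bounded with bounded derivatives of all orders, $\sigma\sigma^\top$ is uniformly elliptic, and $u_0$ is bounded.
\end{assumption}

Let $C^\alpha$ denote the Besov space $B^\alpha_{\infty,\infty}(\R^d)$. If $h$ is locally in $C^\alpha$ for some $\alpha>-1$, the process $A$ is defined by mollifying $h$; see \eqref{Amom} below. We interpret \eqref{kolm} through the Feynman--Kac formula. Thus $\mathcal K_\delta(y)f:=e^{y^2/2\delta}v(\delta,\cdot,y)$ is given by
\begin{align*}
\int\varphi\,\mathcal K_\delta(y)f\,dx=\int f(x)\,\E_x\Big[\varphi(X_\delta)\,e^{yA_\delta/\delta-A_\delta^2/2\delta}\Big]dx .
\end{align*}
All time steps belong to $\D:=\{T2^{-k}:k\ge0\}$. For a path $y$, put $\Delta_jy=y_{j\delta}-y_{(j-1)\delta}$ and $N=T/\delta$, and define
\begin{align*}
u_\delta(\cdot\,;y):=\mathcal K_\delta(\Delta_Ny)\cdots\mathcal K_\delta(\Delta_1y)u_0,\qquad
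\pi_\delta:=\frac{u_\delta(\cdot\,;Y)}{\int u_\delta(x;Y)\,dx}.
\end{align*}
By the Markov property, $u_\delta$ is the joint density of $X_T$ and the $\delta$-increments of $Y$, relative to $dx\otimes\W$. Hence $\pi_\delta$ is the conditional density of $X_T$ given these increments.

Our first result extends the Zakai equation down to regularity $-1/2$.

\begin{theorem}\label{thmA}
Let Assumption \ref{ass1} hold and let $h\in C^\alpha$ with $-1/2<\alpha<0$. Then \eqref{zakai} has a unique mild solution under $\W$, in the sense of \eqref{mild}. The function $u(T)$ is the density of $(X_T,Y)$ with respect to $dx\otimes\W$, and the law of $Y$ is equivalent to $\W$. For every $1\le q<\infty$ and $\delta\in\D$,
\begin{align*}
\operatorname*{ess\,sup}_{x\in\R^d}\ \|u(T,x)-u_\delta(x)\|_{L^q(\W)}\le C_q\,\delta^{\alpha+1/2}.
\end{align*}
\end{theorem}

To go further we consider the stationary, isotropic, self-similar Gaussian sensors.

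\begin{assumption}\label{ass2}
The signal is $X_t=X_0+B_t$, and $u_0$ is bounded. The sensor $h$ is a centred Gaussian random distribution, independent of $(X,W)$, with
\begin{align*}
\E\langle h,f\rangle^2=\mathcal E(f):=\lambda\int_{\R^d}|\hat f(\xi)|^2|\xi|^{-d-2\alpha}d\xi,\qquad -1<\alpha<0,\quad\lambda>0.
\end{align*}
The observer knows $h$, so the filter is the conditional law of $X_T$ given $(h,Y)$.
\end{assumption}

Almost surely, $h$ is locally in $C^{\alpha'}$ for every $\alpha'<\alpha$. For $d=1$ it is the derivative of a fractional Brownian motion of index $1+\alpha$. If moreover $\alpha=-1/2$, it is white noise, and $A$ is the Kesten--Spitzer process \cite{KS}. Let $Q$ be the law of $Y$ averaged over $h$, and set
\begin{align*}
z_\delta(y):=\E\int u_\delta(x;y)\,dx,\qquad\alpha_c:=-\frac12-\frac d4,
\end{align*}
where the expectation is over $h$ with $y$ fixed. The following is our main result.

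\begin{theorem}\label{thmB}
Let Assumption \ref{ass2} hold.
\begin{enumerate}
\item[(i)] For almost every $h$, the law of $Y$ given $h$ is equivalent to $\W$ if $\alpha>-1/2$, and singular to $\W$ if $\alpha\le-1/2$.
\item[(ii)] Let $\alpha>\alpha_c$, which is automatic if $d\ge2$. Then the law of $(h,X_T,Y)$ is equivalent to $\Law(h)\otimes dx\otimes Q$. As $\delta\to0$ in $\D$, the ratio $u_\delta/z_\delta$ converges to the corresponding density, almost everywhere and in $L^1$. In particular, the filter has an almost everywhere positive density $\pi$. Moreover,
\begin{align}\label{rate}
\E\|\pi-\pi_\delta\|_{L^1(\R^d)}=\delta^{\,r+o(1)},\qquad r=\min\Big\{\frac{1+\alpha}2,\ \alpha-\alpha_c\Big\}.
\end{align}
Every approximation of $\pi$ computed from $h$ and the $\delta$-increments of $Y$ has at least half this mean error.
\item[(iii)] Let $\alpha\le\alpha_c$, that is, $d=1$ and $\alpha\le-3/4$. Then $\{X_t\}_{t\le T}$ is almost surely equal to a measurable function of $h$ and $\{Y_t\}_{t\le T}$.
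\end{enumerate}
\end{theorem}

Thus for $\alpha_c<\alpha\le-1/2$ there is no unnormalized filtering density relative to Wiener measure. The entire divergence, however, is carried by the factor $z_\delta$, which depends neither on $x$ nor on the realization of $h$. Neither threshold depends on the gain $\lambda$.

\begin{remark}
Statements (i) and (iii), and the equivalence in (ii), concern only null sets. By Girsanov's theorem for the signal, they persist if a bounded drift is added to $X$. We prove \eqref{rate} only without drift. Below $-1/2$ we make no claim for variable $\sigma$ or for other sensors, and we do not derive a stochastic equation for the renormalized density.
\end{remark}

\begin{remark}
The following heuristic explains the two thresholds. The squared increments of $Y$ at scale $\delta$ act as a further observation, with noise of order one and with a sensor resembling $\delta^{1/2}(e^{\delta\Delta/2}h)^2$. The mean of this new sensor has order $\delta^{\alpha+1/2}$. For $\alpha\le-1/2$ it makes $Y$ singular, but it is constant in space and says nothing about $X$. Its fluctuation, averaged over $\delta^{-d/2}$ cells, has order $\delta^{\alpha-\alpha_c}$. For $\alpha\le\alpha_c$, every scale therefore supplies a fresh measurement of the signal.

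The work in (ii) is to show that no statistic of higher order reveals more. We do so by an induction on time scales, which starts from the Feynman--Kac formula for \eqref{kolm}. The strategy is inspired by the renormalization of diffusions in random media \cite{BK,SZ}, and the second threshold is reminiscent of variance blowup in singular equations \cite{Hairer}. Exact information also appears in \cite{CKX}, where it comes from a signal-dependent quadratic variation; here the quadratic variation of $Y$ is $t$. The tracking transitions studied in \cite{KL,MN} concern long times and image-valued observations.
\end{remark}

\section{Proof of Theorem \ref{thmA}}

The analytic tools in this section are familiar from equations with distributional drift; see for instance \cite{FIR}. Write $P_t=e^{t\mathcal L}$ and $S_t=e^{t\mathcal L^\star}$. For $t\le1$ and $i,j,k\in\{0,1\}$, the transition density satisfies
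\[
|\partial_t^k\nabla_x^i\nabla_{x'}^jp_t(x,x')|\le Ct^{-k-(d+i+j)/2}e^{-|x-x'|^2/Ct};
\]
see \cite[Chapter 9]{Friedman}. Let $-1<\alpha<0$. Splitting frequencies at $t^{-1/2}$, we can write any $f$ in the unit ball of $C^\alpha$ as $f_0+\operatorname{div}f_1$, with $\|f_0\|_\infty\le Ct^{\alpha/2}$ and $\|f_1\|_\infty\le Ct^{(1+\alpha)/2}$. Hence
\begin{align}\label{smooth}
\|\partial_t^k\nabla^iP_tf\|_\infty+\|\partial_t^k\nabla^iS_tf\|_\infty\le Ct^{(\alpha-i)/2-k}\|f\|_{C^\alpha}.
\end{align}

\textbf{The process $A$.} For smooth $h$, put $w(s)=\int_0^{t-s}P_rh\,dr$. It\^o's formula gives $A_t=w(0,X_0)+\int_0^t\nabla w(s,X_s)\cdot\sigma(X_s)dB_s$. By \eqref{smooth} and the Markov property,
\begin{align}\label{Amom}
\|A_t-A_s\|_p\le C_p\|h\|_{C^\alpha}|t-s|^{1+\alpha/2}
\end{align}
for every initial law. Mollifications of $h\in C^\alpha$ converge in $C^{\alpha'}$ for $\alpha'<\alpha$. Thus \eqref{Amom} and Kolmogorov's criterion define $A$ as a continuous additive functional. By stopping, the definition extends to sensors that are locally in $C^\alpha$.

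\textbf{Existence and uniqueness.} Now let $\alpha>-1/2$, and set $\kappa=1+2\alpha$ and $\mathcal B=B^{-\alpha}_{\infty,1}$. The paraproduct and interpolation estimates of \cite[Chapter 2]{BCD} give
\[
\|hg\|_{C^\alpha}\le C\|h\|_{C^\alpha}\|g\|_{\mathcal B},\qquad
\|g\|_\infty\le C\|g\|_{\mathcal B}\le C'\|g\|_\infty^{1+\alpha}\|g\|_{W^{1,\infty}}^{-\alpha}.
\]
Consequently, with $G_tg:=S_t(hg)$,
\begin{align}\label{G}
\|\partial_t^kG_t\|_{\mathcal B\to\mathcal B}\le C\|h\|_{C^\alpha}t^{\alpha-k},\qquad\|\partial_t^kS_tu_0\|_{\mathcal B}\le Ct^{\alpha-k},\qquad k=0,1.
\end{align}
For $g:\R^d\to L^2(\W)$, put $[g]=\sup_{\|\zeta\|_2\le1}\|\E_\W[\zeta g(\cdot)]\|_{\mathcal B}$, and define $G_tg$ by $\E_\W[\zeta G_tg]=G_t\E_\W[\zeta g]$. A \emph{mild solution} is a measurable adapted field with $\sup_{0<t\le T}t^{-\alpha}[u(t)]<\infty$ and
\begin{align}\label{mild}
u(t,x)=S_tu_0(x)+\int_0^t(G_{t-s}u(s))(x)\,dy_s .
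\end{align}
The martingale representation of $\zeta$ shows that $[\int g_s\,dy_s]^2\le\int[g_s]^2ds$. The $n$-fold convolution of $t^{2\alpha}$ equals $\Gamma(\kappa)^nt^{n\kappa-1}/\Gamma(n\kappa)$. So by \eqref{G}, Picard iteration gives existence and uniqueness. The $n$-th chaos component of $u(T,x)$ is the iterated integral of
\[
f_n(t_1,\dots,t_n;x)=G_{\tau_n}\cdots G_{\tau_1}S_{\tau_0}u_0(x),\qquad 0<t_1<\dots<t_n<T,
\]
where $\tau_j=t_{j+1}-t_j$, $t_0=0$ and $t_{n+1}=T$.

\textbf{Identification.} For smooth $h$ we have $\int\varphi f_n\,dx=\E[\varphi(X_T)\prod_jh(X_{t_j})]$. Expanding the Girsanov exponential shows that $u(T)$ is then the density of $(X_T,Y)$. For general $h$, take mollifications converging in $C^{\alpha'}$ with $-1/2<\alpha'<\alpha$. The observations converge by \eqref{Amom}. The chaos series converge in $L^2(\W)$, uniformly in $x$, by \eqref{G}. Testing against bounded continuous functions with compact support in $x$ gives the claim.

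Since $W$ is independent of $A$, the law of $Y$ is quasi-invariant under Cameron--Martin shifts. The set on which its density is positive is therefore invariant under these shifts, up to null sets. By the zero--one law this set has full Wiener measure, which proves equivalence.

\textbf{The rate.} For almost every $x$, the variable $u_\delta(x)$ is the conditional expectation of $u(T,x)$ given the $\delta$-increments. This is an orthogonal projection which preserves each chaos.

Call a cube of the $\delta$-grid in $[0,T]^n$ \emph{good} if all $\tau_j\ge\delta$ on it. On a good cube each $\tau_j$ varies by a factor of at most $3$. At every other point of the simplex some $\tau_j$ is at most $3\delta$. Replace $f_n$ by its average on each good cube, and by zero elsewhere. The resulting iterated integral is a function of the increments. By \eqref{G}, the pointwise error in the kernel is at most
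\[
C^n\prod_{j=0}^n\tau_j^\alpha\ \sum_{j=0}^n\min\{1,\delta/\tau_j\}.
\]
Hence the $n$-th chaos component of $u(T,x)-u_\delta(x)$ has squared $L^2$ norm at most
\[
\frac{C^n}{\Gamma(n\kappa)}\int_0^T\tau^{\kappa-1}\min\{1,\delta/\tau\}^2(T-\tau)^{\kappa-1}d\tau\le\frac{C_1^n\,\delta^\kappa}{\Gamma(n\kappa)}.
\]
For $q\ge2$, its $L^q$ norm is at most $(q-1)^{n/2}$ times its $L^2$ norm \cite[Chapter 5]{Janson}. Summing over $n$ completes the proof. \qed

\section{Proof of Theorem \ref{thmB}}

From now on $P_t$ is the heat semigroup, and
\[
\gamma:=\frac{1+\alpha}2,\qquad\theta_0:=\max\Big\{\gamma,\ \frac12-\frac d4\Big\}.
\]
Note that $\alpha>\alpha_c$ if and only if $\theta_0<2\gamma$, and that $r=2\gamma-\theta_0$. The field $h$ is stationary, and $h(c\,\cdot)$ has the law of $c^\alpha h$. Given $X$, the process $A$ is centred Gaussian, being the pairing of $h$ with occupation measures. We write $|f|_2$ for the $L^2$ norm in time. The symbol $O(t^\infty)$ denotes a quantity bounded by $C_mt^m$ for every $m$, \emph{uniformly in the sampling step}.

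\subsection{Gaussian estimates}

\begin{lemma}\label{gauss}
Let $2\le p<\infty$.
\begin{enumerate}
\item[(a)] For a deterministic step function $f$, we have $\|\int_0^tf\,dA\|_p\le C_pt^\gamma|f|_2$.
\item[(b)] If $\mu,\mu'$ are signed measures of finite energy, supported in the balls of radius $\varrho$ about $z,z'$, then
\[
|\E\langle h,\mu\rangle\langle h,\mu'\rangle|\le C(1+|z-z'|/\varrho)^{2\alpha}\,\mathcal E(\mu)^{1/2}\mathcal E(\mu')^{1/2}.
\]
\item[(c)] Let $F(h)$ be centred, bounded by $1$, and determined by $h$ in the ball of radius $\varrho$ about $0$. For every probability measure $\mu$,
\[
\Big\|\int F(h(z+\cdot))\,\mu(dz)\Big\|_p^2\le C_p\iint(1+|z-z'|/\varrho)^{2\alpha}\mu(dz)\mu(dz').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $X$, the integral is Gaussian with variance $\lambda\int|m(\xi)|^2|\xi|^{-d-2\alpha}d\xi$, where $m(\xi)=\int_0^tf(s)e^{i\xi\cdot X_s}ds$. Put $\psi(s)=\int_s^tf(s')e^{-|\xi|^2(s'-s)/2}ds'$. It\^o's formula gives
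\[
m(\xi)=\psi(0)e^{i\xi\cdot X_0}+i\int_0^t\psi(s)e^{i\xi\cdot X_s}\xi\cdot dB_s .
\]
Here $|\psi(0)|\le|f|_2/|\xi|$ and $|\psi|_2\le2|f|_2/|\xi|^2$. Also $|m|\le\sqrt t\,|f|_2$. Hence $\|m(\xi)\|_p^2\le C_p|f|_2^2\min\{t,|\xi|^{-2}\}$, and Minkowski's inequality gives (a).

(b) By scaling and the Cauchy--Schwarz inequality, we may assume $\varrho=1$ and $|z-z'|\ge8$. Away from the origin the covariance kernel is a multiple, possibly zero, of $|x|^{2\alpha}$. Near the two supports all its derivatives are $O(|z-z'|^{2\alpha})$. So the covariance is at most $C|z-z'|^{2\alpha}\|\mu\|_{H^{-d}}\|\mu'\|_{H^{-d}}$. Finally, $\|\mu\|_{H^{-d}}^2\le C\mathcal E(\mu)$. This is immediate if $d+2\alpha\ge0$, and otherwise it follows from the fractional Poincar\'e inequality for functions supported in a unit ball.

(c) We use \cite[Theorem 1(i)]{CDP}. It states that if centred jointly Gaussian vectors $G_k$ have a joint covariance dominated by the block diagonal matrix with blocks $p_k\Cov(G_k)$, then $\E\prod_kf_k(G_k)\le\prod_k\|f_k(G_k)\|_{p_k}$ for all $f_k\ge0$. By martingale convergence, this extends to bounded functions of countably many Gaussian coordinates.

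By approximation, assume that $\mu$ has compact support. Partition $\R^d$ into cubes $D_k$, $k\in\mathbb Z^d$, of side $\varrho$, and keep those with $w_k:=\mu(D_k)>0$. The variables $F_k=\int_{D_k}F(h(z+\cdot))\mu(dz)$ are centred and satisfy $|F_k|\le w_k$. By (b), the restrictions of $h$ on which $F_k$ and $F_l$ depend have correlations at most $c_{kl}=C(1+|k-l|)^{2\alpha}$. Since $2s_ks_l\le s_k^2w_l/w_k+s_l^2w_k/w_l$, the covariance condition holds with $p_k=\sum_lc_{kl}w_l/w_k$. Hoeffding's lemma now gives, for $v\in\R$,
\[
\E e^{v\sum F_k}\le\prod_k\big(\E e^{vp_kF_k}\big)^{1/p_k}\le\exp\Big(\frac{v^2}2\sum_{k,l}c_{kl}w_kw_l\Big),
\]
which implies (c).
\end{proof}

\subsection{A small time expansion which is uniform in the step}

In this subsection $X_0=0$. Let $Q_t$ be the law of $\{Y_s\}_{s\le t}$ averaged over $h$. Since $h$ is stationary, this law does not depend on the starting point, and $Y$ has stationary increments under it. On triples $(h,x,y)$ consider the product measure
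\[
\nu_t:=\Law(h)\otimes\Law(B_t)\otimes Q_t .
\]
We write $\E_yf$ for integration in $y$, and $\overline f$ for integration in $(h,x)$.

For $\delta\le t$ in $\D$, let $Z_t=Z_t^\delta$ be the conditional density of the $\delta$-increments of $Y$ given $h$ and $X_t=x$, divided by their unconditional density. Thus $Z_t$ is the density of $(h,X_t,Y)$ with respect to $\nu_t$ when only these increments are retained. We separate its linear part by setting
\begin{align*}
\ell_t=\ell_t^\delta:=\frac1\delta\sum_{j\le t/\delta}\E[\Delta_jA\mid h,X_t=x]\,\Delta_jy,\qquad R_t=R_t^\delta:=Z_t-1-\ell_t .
\end{align*}
We have $\E_yZ_t=\overline{Z_t}=1$ and $\E_y\ell_t=\overline{\ell_t}=0$.

Put $\tau=s(t-s)/t$ and $g(s)=P_\tau h(sx/t)$. Then $\ell_t^\delta=\int_0^tg^\delta dy$, where $g^\delta$ is obtained by averaging $g$ over the grid intervals. Scaling gives $\|g(s)\|_p\le C_p\tau^{\alpha/2}$ and $\|g'(s)\|_p\le C_p\tau^{\alpha/2-1}$. Therefore
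\[
\big\||g|_2\big\|_p^2\le C_pt^{2\gamma},\qquad\big\||g-g^\delta|_2\big\|_p^2\le C_p\int_0^t\tau^\alpha\min\{1,\delta/\tau\}^2ds\le C_p'\delta^{2\gamma}.
\]
Applying Lemma \ref{gauss}(a) in the variable $y$, we obtain in $L^p(\nu_t)$
\begin{align}\label{ell}
\|\ell^\delta_t\|_p\le C_pt^\gamma,\qquad\|\ell_t^{\delta'}-\ell_t^\delta\|_p\le C_p\delta^\gamma\quad(\delta'\le\delta).
\end{align}

For small $t$, let $\varrho=\sqrt t\log(1/t)$. Let $\Lambda$ be the conditional expectation under $\nu_t$ given $x$, $y$ and the restriction of $h$ to the ball of radius $\varrho$ about $0$. We call $f$ \emph{admissible} if
\[
\E_yf=0,\qquad\overline f=0,\qquad\|f-\Lambda f\|_1=O(t^\infty).
\]
The remainder $R_t$ is admissible. Indeed, discarding the signal paths which leave the ball of radius $\varrho/2$ turns $Z_t$ into a function fixed by $\Lambda$, at an $L^1$ cost equal to the exit probability. For $\ell_t$, the event $|x|>\varrho/4$ contributes $O(t^\infty)$ by \eqref{ell}. Off this event, cut off the heat kernel in $g(s)$ smoothly between the radii $\varrho/2$ and $\varrho$. The discarded part has energy $O(t^\infty)$, uniformly in $s$.

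We write $f\preceq(a,\varepsilon)$ if $f=f_1+f_2$ with $|f_1|\le a$ and $\|f_2\|_{L^1(\nu_t)}\le\varepsilon$, where $t$ is the time scale of $f$. One may always take for $f_1$ the truncation of $f$ at level $a$. The key estimate is the following.

\begin{proposition}\label{key}
If $\alpha>\alpha_c$ and $\beta<2\gamma$, then $R_t^\delta\preceq(t^\beta,O(t^\infty))$, uniformly in $\delta\le t$.
\end{proposition}

To prove it, we first describe the passage from a scale $t$ to a scale $s=Lt$. Split a path $y$ on $[0,s]$ into $L$ pieces $y^1,\dots,y^L$, each shifted to start at the origin. For a function $f$ at scale $t$, put
\[
f^i=f\big(h(X_{(i-1)t}+\cdot),\,X_{it}-X_{(i-1)t},\,y^i\big),\qquad\mathcal Tf=\M\sum_{i=1}^Lf^i .
\]
Here $\M$ is the expectation over a Brownian bridge $X$ from $0$ to $x$ in time $s$, with $h$ and $y$ fixed. Let $\nu'$ be the measure $\nu_s$ with $Q_s$ replaced by $Q_t^{\otimes L}$. Under both $\nu_s$ and $\nu'$, extended by the bridge, the argument of each $f^i$ has law $\nu_t$. In particular, $\|\mathcal Tf\|_1\le L\|f\|_1$. The Markov property gives
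\begin{align}\label{CK}
\ell_s=\mathcal T\ell_t,\qquad Z_s=\Phi(Z_t),\qquad\text{where }\ \Phi(Z):=\frac{\M\prod_iZ^i}{\overline{\M\prod_iZ^i}} .
\end{align}
For $L\|\zeta\|_\infty\le1/10$, define the nonlinear part of $\Phi$ by
\[
\mathcal N(\zeta):=\Phi(1+\zeta)-1-\mathcal T(\zeta-\overline\zeta).
\]
The map $\mathcal N$ and its derivative vanish at $0$, and its second derivative is bounded by $CL^2$ in the supremum norm. Hence
\begin{align}\label{N}
\|\mathcal N(\zeta)-\mathcal N(\zeta')\|_\infty\le CL^2(\|\zeta\|_\infty+\|\zeta'\|_\infty)\|\zeta-\zeta'\|_\infty .
\end{align}

\begin{lemma}\label{step}
Fix $\theta>\theta_0$ and $\eta>0$, and let $L\ge t^{-\eta}$. Suppose that $\zeta$ and $f$ depend on $y$ only through its $\delta$-increments, that $L\|\zeta\|_\infty\le1/10$, and that $\|Z_t-1-\zeta\|_1\le\varepsilon$.
\begin{enumerate}
\item[(a)] We have $\|R_s-\mathcal TR_t-\mathcal N(\zeta)\|_{L^1(\nu_s)}\le8L\varepsilon$.
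\item[(b)] If $f$ is admissible and $f\preceq(a,\varepsilon)$ with $a\le1$, then
\[
\mathcal Tf\preceq\big(\tfrac12L^\theta a,\ CL^2\varepsilon+O(t^\infty)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $U=\M\prod Z_t^i$ and $V=\M\prod(1+\zeta^i)$, so that $0.8\le V\le1.2$. Telescope the difference of the products and integrate the factors $Z_t^j$ using $\E_yZ_t=1$. This gives $\|U-V\|_{L^1(\nu')}\le2L\varepsilon$. On events determined by $h$, $x$ and the $\delta$-increments, we have $\nu_s=\overline U\nu'$. For such events $E$,
\begin{align}\label{change}
\nu_s(E)\le2\nu'(E)+2L\varepsilon .
\end{align}
Moreover,
\begin{align}\label{norm}
\int\big|U/\overline U-V/\overline V\big|\,\overline U\,d\nu'\le\|U-V\|_{L^1(\nu')}+2\|\overline U-\overline V\|_{L^1(\nu')}\le3\|U-V\|_{L^1(\nu')}.
\end{align}
So $\|Z_s-\Phi(1+\zeta)\|_1\le6L\varepsilon$. Also $\|\mathcal T(\zeta-\overline\zeta)-\mathcal T(Z_t-1)\|_1\le2L\varepsilon$. Now (a) follows from \eqref{CK}.

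(b) Truncate $f$ at level $a$, apply $\Lambda$, and centre the result first in $y$ and then in $(h,x)$. We obtain a function $\rho=\Lambda\rho$ with
\[
|\rho|\le4a,\qquad\E_y\rho=\overline\rho=0,\qquad\|f-\rho\|_1\le4\varepsilon+O(t^\infty).
\]
We estimate $\M\rho^i$ in $L^p(\nu')$. Put $k=L+1-i$ and $n=\min\{i,k\}$. Given $X_s=x$ and $X_{(i-1)t}=z$, the increment $X_{it}-z$ is Gaussian with mean $(x-z)/k$ and covariance $t(1-1/k)I$. The total variation distance between this law and $\Law(B_t)$ is at most
\[
C\Big(\frac{|x-z|}{k\sqrt t}+\frac1k\Big),
\]
whose $L^p$ norm is at most $C_pk^{-1/2}$. Thus, up to an error of $L^p$ norm at most $C_pan^{-1/2}$, the variable $\M\rho^i$ equals
\[
\int F(h(z+\cdot),y^i)\,\mu_i(dz),\qquad F(h,y):=\int\rho(h,w,y)\,\Law(B_t)(dw).
\]
Here $\mu_i$ is the law of the bridge at time $(i-1)t$. It is Gaussian, with variance at least $(n-1)t/2$ in each coordinate. Since $\overline\rho=0$, the function $F$ is centred in $h$, so Lemma \ref{gauss}(c) applies for fixed $x,y$. For $0<\vartheta<\min\{d/2,-\alpha\}$, the double integral in that lemma is at most
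\[
\iint\min\big\{1,(\varrho/|z-z'|)^{2\vartheta}\big\}\mu_i(dz)\mu_i(dz')\le C\Big(\frac{\varrho^2}{nt}\Big)^{\vartheta}.
\]
Since $\vartheta<1$, we conclude that $\|\M\rho^i\|_p\le C_pan^{-\vartheta/2}\log(1/t)$.

Under $\nu'$, the variables $\M\rho^i$ are independent and centred given $(h,x)$. The Marcinkiewicz--Zygmund inequality yields
\[
\|\mathcal T\rho\|_{L^p(\nu')}\le C_p\Big(\sum_i\|\M\rho^i\|_p^2\Big)^{1/2}\le C_p'\,aL^{(1-\vartheta)/2}\log(1/t).
\]
By the definition of $\theta_0$, we can choose $\vartheta$ with $(1-\vartheta)/2<\theta$. As $L\ge t^{-\eta}$ and $p$ is arbitrary, the event $|\mathcal T\rho|>L^\theta a/2$ has $\nu'$-measure $O(t^\infty)$. On this event we use \eqref{change} and $|\mathcal T\rho|\le4L$. Together with $\|\mathcal T(f-\rho)\|_1\le L\|f-\rho\|_1$ and $L\le1/t$, this proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Increasing $\beta$ if necessary, choose exponents with
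\begin{align}\label{exps}
\theta_0<\theta<\beta<2\gamma'<2\gamma,
\end{align}
and let $0<\eta<\min\{\gamma-\gamma',\gamma'-\beta/2\}$. Fix $m\ge3$. We prove by induction on $s\in\D$ that
\[
R_s\preceq(s^\beta,s^m)\qquad\text{for }\delta\le s\le s_0,
\]
where $s_0$ is small and independent of $\delta$. This suffices, because $\|R_s\|_1\le C$ for all $s$. Let $L$ be the power of two in $[s^{-\eta},2s^{-\eta}[$, and put $t=s/L$.

\emph{Case $t<\delta$.} There are fewer than $L$ increments, and we use the Feynman--Kac formula directly. Put
\[
I_1=\frac1\delta\sum_j\Delta_jA\,\Delta_jy,\qquad I_2=\frac1\delta\sum_j(\Delta_jA)^2,\qquad U=\M e^{I_1-I_2/2}.
\]
Then $Z_s=U/\overline U$ and $\ell_s=\M I_1$. On the increments, $\nu_s=\overline U\nu''$, where $\nu''$ is $\nu_s$ with $Q_s$ replaced by Wiener measure.

Lemma \ref{gauss}(a) and H\"older's inequality give $\|I_1\|_p\le C_ps^{\gamma-\eta}$ and $\|I_2\|_p\le C_ps^{2\gamma-\eta}$. These bounds hold in each of three situations: $y=W$; $y=Y$; and $y$ independent of $(h,X)$ with law $Q_s$. In each of them, the complement of $E=\{|I_1|\le s^{\gamma'},\,I_2\le s^{2\gamma'}\}$ has probability $O(s^\infty)$. Set
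\[
V=1+\M\big[\mathbf 1_E(e^{I_1-I_2/2}-1)\big]=1+\M[\mathbf 1_EI_1]+O(s^{2\gamma'}).
\]
The first two situations give $\|U-V\|_{L^1(\nu'')}=O(s^\infty)$. The third gives $\|\ell_s-\M[\mathbf 1_EI_1]\|_{L^1(\nu_s)}=O(s^\infty)$. By the symmetry $h\mapsto-h$, we have $\overline V=1+O(s^{2\gamma'})$. Now \eqref{norm}, with $\nu''$ in place of $\nu'$, yields $R_s\preceq(Cs^{2\gamma'},O(s^\infty))$. This implies the claim for small $s_0$.

\emph{Case $t\ge\delta$.} Here $L\ge t^{-\eta/(1+\eta)}$. The induction hypothesis and \eqref{ell} give $Z_t-1\preceq(2t^{\gamma'},2t^m)$. Let $\zeta$ be the truncation of $Z_t-1$ at level $2t^{\gamma'}$. For small $s_0$ we have $L\|\zeta\|_\infty\le1/10$, and \eqref{N} gives $|\mathcal N(\zeta)|\le Cs^{2\gamma'-2\eta}\le s^\beta/2$. Lemma \ref{step}, with $f=R_t$, now gives
\[
R_s\preceq\big(\tfrac12L^\theta t^\beta+\tfrac12s^\beta,\ CL^2t^m\big).
\]
Since $L^\theta t^\beta\le s^\beta$ and $CL^2t^m=CL^{2-m}s^m\le s^m$, the induction closes.
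\end{proof}

\subsection{The renormalized density and the upper bound in (ii)}

Let $\alpha>\alpha_c$.

\textbf{Equivalence.} Let $\mathbf P_t$ be the law of $(h,X_t,\{Y_s\}_{s\le t})$ when $X_0=0$. For small $t$, Proposition \ref{key} and \eqref{ell} give $Z_t^\delta-1\preceq(1/2,t^2)$ for all $\delta\le t$. By a monotone class argument,
\[
\tfrac12\nu_t(E)-t^2\le\mathbf P_t(E)\le\tfrac32\nu_t(E)+t^2
\]
for every event $E$. So the singular part of $\mathbf P_t$ has mass at most $t^2$, and the density $Z_t^0$ of its absolutely continuous part satisfies $\nu_t(Z_t^0=0)\le2t^2$.

Take $s=T$, $L=T/t$ and $U=\M\prod_i(Z_t^0)^i$. By the Markov property, $U\nu'$ is the law of $(h,X_T,Y)$ on the event that no block falls in the null set carrying the singular part. Hence $U\nu'\le\mathbf P_T$, and $U\nu'$ has mass at least $1-Lt^2$. Its $y$-marginal $\overline UQ_t^{\otimes L}$ therefore equals $\psi Q_T$, with $0\le\psi\le1$ and $Q_T(\psi=0)\le Lt^2$. Consequently
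\[
U\nu'=\psi\,(U/\overline U)\,\nu_T .
\]
Each block has law $\nu_t$ under $\nu_T$, so $\nu_T(U=0)\le2Lt^2$. Thus the absolutely continuous part of $\mathbf P_T$ has mass at least $1-Lt^2$, and its density vanishes on a set of $\nu_T$-measure at most $3Lt^2$. Since $Lt^2=Tt\to0$, the measures $\mathbf P_T$ and $\nu_T$ are equivalent.

By translation, the law of $(h,X_T,Y)$ is equivalent to $\Law(h)\otimes dx\otimes Q$ for every starting point, and hence for the initial density $u_0$. When only the $\delta$-increments are retained, its density is $u_\delta/z_\delta$. Martingale convergence gives the stated convergence of this ratio.

Let $\mathcal G_\delta$ be generated by $h$ and the $\delta$-increments of $Y$. Then $\pi_\delta=\E[\pi\mid\mathcal G_\delta]$, so
\[
e_\delta:=\E\|\pi-\pi_\delta\|_{L^1}\to0 .
\]
If $\hat\pi$ is $\mathcal G_\delta$-measurable, Jensen's inequality gives $\E\|\pi_\delta-\hat\pi\|_{L^1}\le\E\|\pi-\hat\pi\|_{L^1}$. Hence $e_\delta\le2\E\|\pi-\hat\pi\|_{L^1}$, which is the last assertion of (ii).

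\textbf{The upper bound in \eqref{rate}.} Fix exponents as in \eqref{exps}, a small $\epsilon>0$, and $0<2\eta<\min\{2\gamma'-\beta,\epsilon\gamma'\}$. Let $L$ be the power of two in $[\delta^{-\eta},2\delta^{-\eta}[$. We claim that for small $\delta$, uniformly in $\delta'\le\delta$, and at each scale $t=\delta L^k\le\delta^\epsilon$,
\begin{align}\label{two}
R_t^{\delta'}-R_t^\delta\preceq(a_t,O(\delta^\infty)),\qquad a_t:=2\delta^\beta(t/\delta)^\theta .
\end{align}
There are at most $1+1/\eta$ such scales, and $O(t^\infty)=O(\delta^\infty)$ at each of them. For $t=\delta$ the claim follows from Proposition \ref{key}.

Assume \eqref{two} at scale $t$. Let $\zeta$ be the truncation of $Z_t^\delta-1$ at level $2t^{\gamma'}$. Let $\zeta'$ be $\zeta$ plus the truncation of $Z_t^{\delta'}-Z_t^\delta$ at level $\delta^{\gamma'}+a_t$. Both functions are bounded by $5t^{\gamma'}$. By Proposition \ref{key}, \eqref{ell} and \eqref{two}, they approximate $Z_t^\delta-1$ and $Z_t^{\delta'}-1$ in $L^1$ up to $O(\delta^\infty)$. Since $\gamma'<\theta$, estimate \eqref{N} gives
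\[
\|\mathcal N(\zeta')-\mathcal N(\zeta)\|_\infty\le CL^2t^{\gamma'}(\delta^{\gamma'}+a_t)\le C\delta^{-2\eta}\big(\delta^{2\gamma'-\beta}+\delta^{\epsilon\gamma'}\big)a_t\le\tfrac12a_{Lt}.
\]
Apply Lemma \ref{step}(a) with each of the two steps, and Lemma \ref{step}(b) with step $\delta'$ and $f=R_t^{\delta'}-R_t^\delta$. This proves \eqref{two} at scale $Lt$.

At the last scale we have $t\ge\delta^{2\epsilon}$. Since $\beta-\theta<\gamma$, we also have $\|Z_t^{\delta'}-Z_t^\delta\|_1\le C\delta^{\beta-\theta}$. Divide $[0,T]$ into $T/t$ blocks, and let $X_0$ have density $u_0$. The products $\prod_i(Z_t^{\delta'})^i$ and $\prod_i(Z_t^\delta)^i$ are probability densities with respect to $\Law(h)\otimes\Law(X)\otimes Q_t^{\otimes T/t}$. By telescoping, their $L^1$ distance is at most $C\delta^{\beta-\theta-2\epsilon}$.

Under these two measures, the conditional densities of $X_T$ given $(h,y)$ are $\pi_{\delta'}$ and $\pi_\delta$. Under the first, $h$ and the $\delta'$-increments have their true joint law. The mean $L^1$ distance of two conditional densities is at most twice the $L^1$ distance of the joint densities. Therefore
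\[
\E\|\pi_{\delta'}-\pi_\delta\|_{L^1}\le C\delta^{\beta-\theta-2\epsilon}.
\]
Let $\delta'\to0$. The exponent can be taken arbitrarily close to $2\gamma-\theta_0=r$, so $e_\delta\le\delta^{r+o(1)}$.

\subsection{Singularity and exact recovery}

For a path $y$, consider the Haar coefficients
\[
\delta^{-1/2}\big(y_{i\delta}-2y_{(i-1/2)\delta}+y_{(i-1)\delta}\big),\qquad i=1,\dots,N.
\]
Denote them by $a_i$ for $y=A$ and by $w_i$ for $y=W$. The $w_i$ are standard Gaussian and independent over $i$ and $\delta$. Those of level $\delta$ are independent of $(X,\mathcal G_\delta)$. By Lemma \ref{gauss}(a) and scaling, $\|a_i\|_p\le C_p\delta^\gamma$ and $\E a_i^2=c_0\delta^{2\gamma}$. Here $c_0>0$, because the occupation measures of the two halves of an interval differ with positive probability.

Fix a dyadic interval $J\subset[0,T]$. Summing over the grid intervals contained in $J$, define a function of $Y$ by
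\[
H_\delta:=\sqrt\delta\sum_i\big((a_i+w_i)^2-1\big)=V_\delta+\Xi_\delta,
\]
where
\[
V_\delta:=\sqrt\delta\sum_ia_i^2,\qquad\Xi_\delta:=\sqrt\delta\sum_i(w_i^2-1+2a_iw_i).
\]
The variables $\Xi_\delta$ are bounded in every $L^p$ and satisfy $\E[\Xi_\delta\mid X,\mathcal G_\delta]=0$. Given $(h,X)$, they are independent for different $\delta$. For $\alpha\le-1/2$ we claim that
\begin{align}\label{V}
\E V_\delta=c_0|J|\delta^{\alpha+1/2},\qquad\Var V_\delta\le C\delta^{2\alpha+3/2}.
\end{align}
Only the variance needs proof. The conditional variances $v_i=\E[a_i^2\mid X]$ are independent, since each depends only on the increments of $X$ in the $i$-th interval. For $i<j$, let $\varrho$ be $\sqrt\delta$ plus the oscillations of $X$ on the $i$-th and $j$-th intervals. Lemma \ref{gauss}(b) gives
\begin{align*}
\Cov(a_i^2,a_j^2)&=2\E\big[\Cov(a_i,a_j\mid X)^2\big]\\
&\le C\,\E\Big[v_iv_j\big(1+|X_{(j-1)\delta}-X_{i\delta}|/\varrho\big)^{4\alpha}\Big]\le C\delta^{4\gamma}(j-i)^{-1/2}.
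\end{align*}
For $j>i+1$, the last step integrates over the first coordinate of $X_{(j-1)\delta}-X_{i\delta}$, which is independent of $(v_i,v_j,\varrho)$, and uses $4\alpha\le-2$. Summation proves \eqref{V}.

\textbf{Proof of (i).} Let $\alpha\le-1/2$, $J=[0,T]$ and $\delta=T2^{-k}$. By \eqref{V} and the Borel--Cantelli lemma, almost surely $V_\delta/\E V_\delta\to1$ and $\sqrt\delta\sum a_iw_i\to0$. The variables $\sqrt\delta\sum(w_i^2-1)$ are independent and centred with variance $2T$, so their Ces\`aro means in $k$ tend to zero almost surely. Thus the Ces\`aro means of $H_\delta$ have lower limit at least $c_0T$ for almost every $(h,Y)$, whereas they tend to zero under $\W$. This proves singularity.

Let $\alpha>-1/2$. On the event that $X$ stays in a given ball, $Y$ coincides with the observation for a smooth cutoff of $h$. Theorem \ref{thmA} applies to that sensor. Letting the ball grow gives absolute continuity, and the zero--one argument of Section 2 gives equivalence.

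To extract the signal, we correlate $V_\delta$ with the local energy of the sensor.

\begin{lemma}\label{weak}
Let $d=1$, $\alpha<-1/2$ and $\phi\in C_c(\R)$. Put
\[
\widetilde V_\delta=\delta^{-\alpha-3/4}(V_\delta-\E V_\delta),\qquad F_\delta=\delta^{-\alpha-1/4}\int\phi(z)\big((P_\delta h(z))^2-\E(P_\delta h(z))^2\big)dz .
\]
Then $F_\delta$ is bounded in every $L^p$, $p<\infty$, and $\widetilde V_\delta F_\delta$ converges weakly in $L^{3/2}$ to $c_1\int_J\phi(X_s)ds$. The constant $c_1>0$ depends only on $\alpha$ and $\lambda$.
\end{lemma}

\begin{proof}
The covariance of $P_\delta h$ has the form $\delta^\alpha K_0(\cdot/\sqrt\delta)$ with $K_0\in L^2(\R)$. So $F_\delta$ is bounded in $L^2$, and in every $L^p$ because it lies in the second chaos. By \eqref{V}, the products $\widetilde V_\delta F_\delta$ are bounded in $L^{3/2}$. It therefore suffices to test them against $G(X)e^{\langle h,f\rangle-\mathcal E(f)/2}$, with $G$ bounded and $f\in C_c^\infty$. These variables span a dense subspace of $L^3(\sigma(h,X))$.

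By the Cameron--Martin formula, the exponential factor shifts $h$ by a bounded smooth function. This changes each $a_i$ by $O(\sqrt\delta)$ and $P_\delta h$ by $O(1)$. It thus changes both $\widetilde V_\delta$ and $F_\delta$ by $O(\delta^{-\alpha/2-1/4})=o(1)$ in $L^2$. It remains to find the $L^1$ limit of $\E[\widetilde V_\delta F_\delta\mid X]$.

Let $K(z)=\lambda\int e^{i\xi z-\xi^2/2}|\xi|^{-1-2\alpha}d\xi$, which lies in $L^2(\R)$. Let $B^i$ be the increment process of $X$ on the $i$-th interval, rescaled to $[0,1]$, and put
\[
\Psi_i(z)=\int_0^1\operatorname{sgn}(s-\tfrac12)K(z-B_s^i)\,ds .
\]
By scaling, $\Cov(a_i,P_\delta h(z)\mid X)=\delta^{\alpha+1/2}\Psi_i((z-X_{(i-1)\delta})/\sqrt\delta)$. Wick's formula then gives
\[
\E[\widetilde V_\delta F_\delta\mid X]=2\delta\sum_i\int\phi(X_{(i-1)\delta}+\sqrt\delta z)\Psi_i(z)^2dz .
\]
The $\Psi_i$ are identically distributed and bounded in $L^2(\R)$, and $\Psi_i$ is independent of the signal up to time $(i-1)\delta$. By dominated convergence we may drop $\sqrt\delta z$ from the argument of $\phi$. By orthogonality of martingale differences we may then replace $\|\Psi_i\|_{L^2}^2$ by its mean. The limit is $c_1\int_J\phi(X_s)ds$, with $c_1=2\E\|\Psi_1\|_{L^2}^2$. This is positive for the same reason as $c_0$, since $\hat K\neq0$ almost everywhere.
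\end{proof}

\textbf{Proof of (iii).} Let $d=1$ and $\alpha\le-3/4$. The variable
\[
\delta^{-\alpha-3/4}(H_\delta-\E V_\delta)F_\delta=\widetilde V_\delta F_\delta+\delta^{-\alpha-3/4}\,\Xi_\delta F_\delta
\]
is a function of $(h,Y)$. The last terms are bounded in $L^2$ and orthogonal for different $\delta$, so they tend weakly to zero. The subspace of $\sigma(h,Y)$-measurable variables is weakly closed in $L^{3/2}$. By Lemma \ref{weak}, it contains $\int_J\phi(X_s)ds$ for every dyadic $J$ and every $\phi\in C_c(\R)$. Countably many of these integrals determine the continuous path $X$.

\subsection{The lower bound in (ii)}

Let $\alpha>\alpha_c$, and write $\pi(\phi)=\int\phi\pi\,dx$. Since $\|\pi-\pi_\delta\|_{L^1}\le2$, H\"older's inequality gives
\begin{align}\label{holder}
\E\big[|G|\,\|\pi-\pi_\delta\|_{L^1}\big]\le2\|G\|_p\,e_\delta^{1-1/p}
\end{align}
for every random variable $G$ and every $p>1$.

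\textbf{The exponent $\gamma$.} Put $\chi_\delta(x)=\sin(\delta^{-\alpha/2}P_\delta h(x))$. This field is bounded and centred, and its values at two distinct points decorrelate as $\delta\to0$. So $\int f\chi_\delta\,dx\to0$ in probability for every $f\in L^1(\R^d)$. Approximation by simple random variables extends this to random $f$, in particular to $f=\pi$. Since $e_\delta\to0$, it follows that $\pi_\delta(\chi_\delta)\to0$ in $L^2$.

The covariance of $h(X_s)$ and $P_\delta h(X_T)$, averaged over $X$, is a positive multiple of $(\delta+T-s)^\alpha$. Gaussian integration by parts, conditionally on $X$, therefore gives
\[
\E[a_N\chi_\delta(X_T)]=c\,\delta^{-\gamma}\int_{T-\delta}^T\operatorname{sgn}(s-T+\delta/2)(\delta+T-s)^\alpha ds=c_2\delta^\gamma,\qquad c_2>0 .
\]
The variable $a_N+w_N$ is a function of $Y$, and $w_N$ is independent of $(X,\mathcal G_\delta)$. Hence
\[
\E\big[(a_N+w_N)(\pi-\pi_\delta)(\chi_\delta)\big]=\E[a_N\chi_\delta(X_T)]-\E[a_N\pi_\delta(\chi_\delta)]=(c_2+o(1))\delta^\gamma .
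\]
By \eqref{holder} with $p$ arbitrarily large, $e_\delta\ge\delta^{\gamma+o(1)}$. This is the required bound unless $d=1$ and $\alpha<-1/2$.

\textbf{The exponent $\alpha+3/4$.} Let $d=1$ and $-3/4<\alpha<-1/2$, so that $r=\alpha+3/4$. Take a nonzero $\phi\in C_c(\R)$. Since $\pi$ is positive almost everywhere, $\E[(\phi(X_T)-\pi(\phi))\phi(X_T)]>0$. By continuity of $X$, a short dyadic interval $J$ ending at $T$ satisfies
\[
c_3:=c_1\E\Big[(\phi(X_T)-\pi(\phi))\int_J\phi(X_s)\,ds\Big]>0 .
\]
Recall that $(H_\delta-\E V_\delta)F_\delta$ is a function of $(h,Y)$, and that $\E[\Xi_\delta\mid X,\mathcal G_\delta]=0$. Lemma \ref{weak} and the convergence $\pi_\delta(\phi)\to\pi(\phi)$ in $L^3$ give
\[
\E\big[(H_\delta-\E V_\delta)F_\delta\,(\pi-\pi_\delta)(\phi)\big]=\delta^r\,\E\big[\widetilde V_\delta F_\delta\,(\phi(X_T)-\pi_\delta(\phi))\big]=(c_3+o(1))\delta^r .
\]
On the left, write $H_\delta-\E V_\delta=\Xi_\delta+\delta^r\widetilde V_\delta$. By \eqref{holder}, the left side is at most $C_pe_\delta^{1-1/p}+C\delta^re_\delta^{1/3}$. The second term is $o(\delta^r)$ and $p$ is arbitrary, so $e_\delta\ge\delta^{r+o(1)}$. This completes the proof of Theorem \ref{thmB}. \qed

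\begin{thebibliography}{99}

\bibitem{BCD} H. Bahouri, J.-Y. Chemin and R. Danchin, \emph{Fourier Analysis and Nonlinear Partial Differential Equations}, Springer, 2011.

\bibitem{BC} A. Bain and D. Crisan, \emph{Fundamentals of Stochastic Filtering}, Springer, 2009.

\bibitem{BK} J. Bricmont and A. Kupiainen, Random walks in asymmetric random environments, \emph{Comm. Math. Phys.} \textbf{142} (1991) 345--420.

\bibitem{CCK} C. Cai, P. Chigansky and M. Kleptsyna, Mixed Gaussian processes: a filtering approach, \emph{Ann. Probab.} \textbf{44} (2016) 3032--3075.

\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris, Improved H\"older and reverse H\"older inequalities for Gaussian random vectors, \emph{Adv. Math.} \textbf{280} (2015) 643--689.

\bibitem{Cheridito} P. Cheridito, Mixed fractional Brownian motion, \emph{Bernoulli} \textbf{7} (2001) 913--934.

\bibitem{CKX} D. Crisan, M. Kouritzin and J. Xiong, Nonlinear filtering with signal dependent observation noise, \emph{Electron. J. Probab.} \textbf{14} (2009) 1863--1883.

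\bibitem{CO} D. Crisan and S. Ortiz-Latorre, A high order time discretization of the solution of the non-linear filtering problem, arXiv:1711.08012.

\bibitem{DM} B. Davis and I. Monroe, Randomly started signals with white noise, \emph{Ann. Probab.} \textbf{12} (1984) 922--925.

\bibitem{FIR} F. Flandoli, E. Issoglio and F. Russo, Multidimensional stochastic differential equations with distributional drift, \emph{Trans. Amer. Math. Soc.} \textbf{369} (2017) 1665--1688.

\bibitem{Friedman} A. Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.

\bibitem{Hairer} M. Hairer, Renormalisation in the presence of variance blowup, arXiv:2401.10868.

\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{KZ} T. Kailath and M. Zakai, Absolute continuity and Radon--Nikodym derivatives for certain measures relative to Wiener measure, \emph{Ann. Math. Statist.} \textbf{42} (1971) 130--140.

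\bibitem{KS} H. Kesten and F. Spitzer, A limit theorem related to a new class of self similar processes, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{50} (1979) 5--25.

\bibitem{KL} S. W. P. Kim and A. Lamacraft, The planted directed polymer: inferring a random walk from noisy images, arXiv:2404.07263.

\bibitem{LS} A. Lanconelli and R. Scorolli, A small time approximation for the solution to the Zakai equation, arXiv:2105.12416.

\bibitem{LMR} S. Lototsky, R. Mikulevicius and B. L. Rozovskii, Nonlinear filtering revisited: a spectral approach, \emph{SIAM J. Control Optim.} \textbf{35} (1997) 435--461.

\bibitem{MN} E. McCulloch and A. Nahum, Bayesian tracking of a diffusing target in two and three dimensions, arXiv:2609.00144.

\bibitem{Picard} J. Picard, Approximation of nonlinear filtering problems and order of convergence, in \emph{Filtering and Control of Random Processes}, Lecture Notes in Control and Inform. Sci. \textbf{61}, Springer, 1984, 219--236.

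\bibitem{Shamov} A. Shamov, On Gaussian multiplicative chaos, \emph{J. Funct. Anal.} \textbf{270} (2016) 3224--3261.

\bibitem{SZ} A.-S. Sznitman and O. Zeitouni, An invariance principle for isotropic diffusions in random environment, \emph{Invent. Math.} \textbf{164} (2006) 455--567.

\bibitem{Zakai} M. Zakai, On the optimal filtering of diffusion processes, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{11} (1969) 230--243.

\end{thebibliography}

\end{document}
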